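# A short proof of GIC selection consistency for penalized empirical likelihood in linear models

Claude

*Autonomous unpublished manuscript*

**Summary.** Zheng and Wu (2020) showed that a generalized information criterion (GIC) tunes the SCAD-penalized empirical likelihood estimator so that it selects the true linear model with probability tending to one. The setting has homoscedastic errors, sub-Gaussian estimating functions, a well-conditioned design, a dimension $p$ diverging polynomially slower than $\sqrt n$, and underfitted models with deviance of order $n$. The complexity weight satisfies $\log p\ll C_n\ll\sqrt n$. We give a short, self-contained proof of their theorem. It rests on one inequality for the change in empirical likelihood when the irrelevant coefficients are deleted. This inequality both places the true model on the solution path and excludes all overfitted models. No oracle theorem or expansion of a constrained estimator is needed.

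## 1. Introduction

Empirical likelihood (EL) allows likelihood-type inference in regression without a parametric error distribution (Owen, 1991). Tang and Leng (2010) combined it with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). Their penalized empirical likelihood (PEL) estimator has the oracle property in diverging dimension when its tuning parameter is well chosen.

Information criteria are a standard way to make this choice. Wang et al. (2009) proved their consistency for penalized least squares, and Fan and Tang (2013) for penalized parametric likelihood. EL-based criteria were studied by Variyath et al. (2010), Ando and Sueishi (2019) and Chen et al. (2022). The result considered here is Theorem 1 of Zheng and Wu (2020), and theirs is the only proof of it that we know.

That proof imports the oracle theorem and several remainder estimates of Tang and Leng (2010). It expands a three-block Lagrange system for each overfitted model, inverts it, and bounds differences of projection matrices. The last step needs the remainders to be controlled simultaneously over all overfitted models.

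We work instead with the EL function itself. After a linear change of coordinates, two exact identities show that its gradient is nearly linear near the true parameter. Integrating along one segment then gives an inequality that handles both the SCAD penalty and the GIC penalty. Distant parameters are excluded by monotonicity along rays. Apart from one elementary concentration lemma, the argument is deterministic.

Several ingredients are borrowed. Orthogonalizing irrelevant predictors against relevant ones is the device of Wang et al. (2009), also used by Zheng and Wu. Comparing a parameter with its truncation through the gradient follows Lemma 1 of Fan and Li (2001). Bounding EL by localized and trial multipliers is standard; see Newey and Smith (2004) and, for global consistency in fixed dimension, Liang and Chen (2023). The advantage of linearizing a gradient when only $p^2/n$ is small is known from Andresen and Spokoiny (2014). Our contribution is the reduction of the theorem to the deletion inequality (4), with a direct proof of that inequality.

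Section 2 states the theorem and outlines the argument. Section 3 comments on its scope. The Appendix contains the complete proofs.

## 2. GIC for penalized empirical likelihood

### 2.1. The estimator in the linear model

Let $(X_i,\epsilon_i)$, $i=1,\dots,n$, be independent and identically distributed, with

$$Y_i=X_i^T\beta_0+\epsilon_i,\qquad X_i=\Gamma Z_i\in\mathbb R^p. \tag{1}$$

Here $\Gamma$ is $p\times m$, $\Gamma\Gamma^T=\Sigma$, $\mathrm E Z_i=0$ and $\mathrm{cov}(Z_i)=I_m$. The support of $\beta_0$ is $\alpha_0=\{1,\dots,d\}$, and $d$ may grow as fast as $p$.

The errors have mean zero and a fixed variance $\sigma^2>0$. As usual in regression, we read the variance conditionally on the design: $\mathrm E(\epsilon_i^2\mid X_i)=\sigma^2$. This includes errors independent of the predictors. Homoscedasticity is implicit in Zheng and Wu, whose equation (12) takes $\mathrm{cov}(X_i\epsilon_i)$ to be $\Sigma$, corresponding to $\sigma=1$. Section 3 shows that some such condition is necessary.

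Define

$$\ell_c(\beta)=\inf\Big\{-\sum_{i=1}^n\log(nw_i):\ w_i>0,\ \sum_i w_i=1,\ \sum_i w_iX_i(Y_i-X_i^T\beta)=0\Big\},$$

with $\inf\emptyset=\infty$. The PEL estimator $\hat\beta_\tau$ is any minimizer of

$$\ell_p(\beta)=\ell_c(\beta)+n\sum_{j=1}^p p_\tau(|\beta_j|),$$

where $p_\tau$ is the SCAD penalty with $a=3.7$. We need only three of its properties:

$$p_\tau\ge0,\qquad p_\tau(t)=\tau t\ \ (0\le t\le\tau),\qquad p_\tau(t)=(a+1)\tau^2/2\ \ (t\ge a\tau). \tag{2}$$

### 2.2. The tuning parameter selector

Write $\alpha(\beta)=\{j:\beta_j\ne0\}$ and

$$\mathrm{GIC}(\beta)=2\ell_c(\beta)+C_n|\alpha(\beta)|.$$

The selector $\hat\tau$ is any minimizer of $\mathrm{GIC}(\hat\beta_\tau)$ over the values $\tau\ge0$ at which $\hat\beta_\tau$ exists.

### 2.3. Theoretical property

We keep the assumptions and labels of Zheng and Wu.

**(E1)** For some integer $k\ge3$, $\mathrm E\epsilon_i^{4k}<\infty$ and the coordinates of $Z_i$ have a common finite $4k$th moment. Their mixed moments of total order at most $4k$ factorize.

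**(E2)** The eigenvalues of $\Sigma$ lie in a fixed interval $[C_1,C_2]\subset(0,\infty)$.

**(E3)** $p\to\infty$ and $p^2/n^{1-1/(4k)}\to0$. Also, $p^{1-2\delta}/n^{1/2-2\delta}\to0$ and $p^{1-\delta}/n^{1/2-\delta}\to0$ for some $\delta>0$.

**(E4)** For some constant $h$, $p_\tau'(t)=0$ whenever $t>h\tau$.

**(E5)** For some constant $C_->0$, with probability tending to one, $\ell_c(\beta)\ge C_-n$ for every $\beta$ with $\alpha(\beta)\not\supseteq\alpha_0$.

**(E6)** For some constant $\kappa$, $\mathrm E\exp(\epsilon_iu^TZ_i)\le\exp(\kappa^2\|u\|^2/2)$ for all $u\in\mathbb R^m$.

SCAD satisfies (E4) by (2). Zheng and Wu state (E5) through a lower limit of constrained minima, which gives the form above after decreasing the constant.

**Theorem 1** (Zheng and Wu). *Consider the homoscedastic model (1) with the SCAD penalty, and assume (E1)–(E6). If $C_n/\log p\to\infty$ and $C_n/\sqrt n\to0$, then with probability tending to one $\hat\tau$ exists and every choice of it satisfies $\alpha(\hat\beta_{\hat\tau})=\alpha_0$.*

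To outline the proof, put

$$b=\log n,\qquad r=b^2\sqrt{p/n},\qquad \tau_n=b/\sqrt n.$$

Assumption (E3) implies

$$p\to\infty,\qquad pb^5=o(\sqrt n). \tag{3}$$

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $C_1,C_2,\sigma,\kappa$.

First we change coordinates. Let $A=\alpha_0$, $N=\{d+1,\dots,p\}$ and $M=\Sigma_{AA}^{-1}\Sigma_{AN}$. Omitting any empty block, set

$$W_i=\begin{pmatrix}X_{iA}\\ X_{iN}-M^TX_{iA}\end{pmatrix},\qquad \theta=\begin{pmatrix}\beta_A-\beta_{0A}+M\beta_N\\ \beta_N\end{pmatrix}.$$

Both maps are invertible, and $Y_i-X_i^T\beta=\epsilon_i-W_i^T\theta$. The EL constraint therefore becomes $\sum_iw_iU_i(\theta)=0$, where

$$U_i(\theta)=W_i(\epsilon_i-W_i^T\theta).$$

We write $\ell(\theta)=\ell_c(\beta)$. The matrix $V=\mathrm E(W_iW_i^T)$ is block diagonal, with blocks $\Sigma_{AA}$ and $\{(\Sigma^{-1})_{NN}\}^{-1}$. Its eigenvalues thus lie in $[C_1,C_2]$.

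**Lemma 1.** *Under model (1), (E2), (E6) and (3), the following hold with probability tending to one:*

(a) $\|W_i\|_\infty\le b$ *and* $\|\epsilon_iW_i\|_\infty\le b$ *for all* $i$;

(b) $\|\sum_i\epsilon_iW_i\|_\infty\lesssim\sqrt{n\log p}$;

(c) $\|\sum_iW_iW_i^T-nV\|_\infty\le b\sqrt n$ *and* $\|\sum_i\epsilon_i^2W_iW_i^T-n\sigma^2V\|_\infty\le b\sqrt n$.

The next two lemmas are deterministic. They hold on the event of Lemma 1 for all large $n$.

**Lemma 2.** *The function $\ell$ is smooth on $\{\|\theta\|<2r\}$, and*

$$\ell(0)\lesssim p\log p,\qquad \sup_{\|\theta\|\le2r}\ell(\theta)\lesssim pb^4,\qquad \inf_{\|\theta\|\ge r}\ell(\theta)\gtrsim pb^4.$$

**Lemma 3** (deletion inequality). *There are constants $c_1,K_1>0$ such that, for all $\|\theta\|\le r$,*

$$\ell(\theta)\ge\ell(\theta_A,0)+\sum_{j>d}q(|\beta_j|),\qquad q(t)=c_1nt^2-K_1t\sqrt{n\log p}. \tag{4}$$

Since $\sqrt{n\log p}=o(n\tau_n)$, the parabola $q$ satisfies, for large $n$ and all $t>0$,

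$$q(t)+np_{\tau_n}(t)>0,\qquad 2q(t)+C_n>0. \tag{5}$$

For the first inequality, $np_{\tau_n}(t)=n\tau_nt$ exceeds $K_1t\sqrt{n\log p}$ when $t\le\tau_n$, while $q(t)>0$ when $t>\tau_n$. The second holds because $\min q=-K_1^2\log p/(4c_1)$. Thus, under either penalty, every irrelevant coefficient costs more than it gains.

## 3. Discussion

The proof does not use (E1), and it uses (E3) only through (3). It uses the definition of $\hat\beta_\tau$ only at $\tau=\tau_n$, so it covers any tuning grid containing $\tau_n$. It also applies unchanged if $\ell_p$ is minimized over a set containing $\{\|\theta\|\le r\}$. As $\|\theta\|\asymp\|\beta-\beta_0\|$, this includes the neighbourhood $\|\beta-\beta_0\|\le c(p/n)^{1/2-\delta}$ used in the original proof.

The errors cannot be allowed to depend arbitrarily on the design. Take $d=0$, $\Gamma=I$ and independent uniform signs $Z_{ij},\xi_i$. Let $\eta_i$ be further independent signs with $P(\eta_i=-1)=1/n$, and put $\epsilon_i=\xi_iI(Z_{i1}Z_{i2}=\eta_i)$. Then (E1)–(E6) hold for slowly growing $p$. With probability tending to $e^{-1/2}/2$, exactly one of the numbers $(Z_{i1}-Z_{i2})\epsilon_i$ is nonzero. In that case $\ell_c(0)=\infty$, and the true model is never selected.

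## 4. Appendix

### Proof of Lemma 1

We use two standard facts (Vershynin, 2018, Sections 2.5–2.8).

- If $\mathrm Ee^{tT}\le e^{vt^2/2}$ for all $t$, then $\mathrm Ee^{cT^2}\le2$ for some $c=c(v)>0$.
- (Bernstein's inequality.) If $T_1,\dots,T_n$ are i.i.d. and $\mathrm Ee^{c|T_i|}\le2$, then $P\{|\sum_i(T_i-\mathrm ET_i)|>t\sqrt n\}\le2e^{-c't^2}$ for $0\le t\le\sqrt n$, where $c'>0$ depends only on $c$.

We have $W_{ij}=g_j^TZ_i$ for a deterministic $g_j$ with $\|g_j\|^2=V_{jj}\le C_2$. By (E6), there is a constant $c>0$ such that $\mathrm Ee^{cT^2}\le2$ both for $T=\epsilon_iW_{ij}$ and for $T=n^{-1/2}\sum_i\epsilon_iW_{ij}$. Jensen's inequality conditional on $X_i$ also gives $\mathrm Ee^{c\sigma^2W_{ij}^2}\le2$.

By Markov's inequality and a union bound, (a) fails with probability at most $4np\exp\{-c\min(1,\sigma^2)b^2\}$. Likewise (b), with constant $\sqrt{2/c}$, fails with probability at most $2/p$. Since $2|xy|\le x^2+y^2$, Bernstein's inequality applies to each entry in (c), so (c) fails with probability at most $4p^2e^{-c'b^2}$. All three bounds tend to zero. ∎

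### Proof of Lemma 2

Let $\|\theta\|\le2r$, $U_i=U_i(\theta)$ and $S(\theta)=\sum_iU_i$. All estimates are uniform in $\theta$.

The matrices in Lemma 1(c) have operator norm at most $pb\sqrt n=o(n)$. Hence $\sum_i(u^TW_i)^2$ and $\sum_i(\epsilon_iu^TW_i)^2$ are both $\asymp n\|u\|^2$. Also $|W_i^T\theta|\le2br\sqrt p=o(1)$, so the triangle inequality gives

$$\|U_i\|_\infty\le2b,\qquad \sum_i(u^TU_i)^2\asymp\sum_i(u^TW_i)^2\asymp n\|u\|^2\quad(u\in\mathbb R^p). \tag{6}$$

By Lemma 1(b) and (c),

$$\|S(\theta)+nV\theta\|_\infty\lesssim\sqrt{n\log p}+br\sqrt{np}\lesssim\sqrt{n\log p}. \tag{7}$$

In particular, $\|S(\theta)+nV\theta\|\lesssim\sqrt{np\log p}=o(nr)$ and $\|S(\theta)\|\lesssim nr$.

Put $F(\theta,\lambda)=\sum_i\log\{1+\lambda^TU_i(\theta)\}$, for any $\theta,\lambda\in\mathbb R^p$ at which the logarithms are defined. For feasible weights, the numbers $nw_i(1+\lambda^TU_i)$ have mean one, so their product is at most one. Hence $\ell(\theta)\ge F(\theta,\lambda)$. Equality holds if $\partial_\lambda F=0$, because $w_i=1/\{n(1+\lambda^TU_i)\}$ are then feasible weights.

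Let $R=1/(4b\sqrt p)$, so that $r=o(R)$. If $\|\theta\|\le2r$ and $\|\lambda\|\le R$, then $|\lambda^TU_i|\le1/2$. Since $z-z^2\le\log(1+z)\le z-z^2/4$ for $|z|\le1/2$, (6) gives constants $c,K>0$ with

$$\lambda^TS(\theta)-Kn\|\lambda\|^2\le F(\theta,\lambda)\le\lambda^TS(\theta)-cn\|\lambda\|^2. \tag{8}$$

*Upper bounds and smoothness.* By (8), $F(\theta,\cdot)$ is negative on the sphere $\|\lambda\|=R$, and it vanishes at zero. It therefore has an interior maximizer $\lambda_\theta$, at which $\ell(\theta)=F(\theta,\lambda_\theta)\ge0$. Using (8) again,

$$\|\lambda_\theta\|\lesssim\|S(\theta)\|/n\lesssim r,\qquad \ell(\theta)\lesssim\|S(\theta)\|^2/n. \tag{9}$$

This gives $\ell(0)\lesssim p\log p$ and $\ell(\theta)\lesssim nr^2=pb^4$. By (6), $\partial_\lambda^2F$ is negative definite. So $\lambda_\theta$ is unique, and the implicit function theorem shows that $\lambda_\theta$ and $\ell$ are smooth on $\{\|\theta\|<2r\}$.

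*Lower bound.* Let $\|\theta\|=r$ and $t\ge1$, and take $\lambda=-c_0\theta$ with $c_0=C_1/(2K)$. Each number

$$\lambda^TU_i(t\theta)=c_0\{t(W_i^T\theta)^2-\epsilon_iW_i^T\theta\}$$

is nondecreasing in $t$. Hence, by (7) and (8),

$$\ell(t\theta)\ge F(t\theta,\lambda)\ge F(\theta,\lambda)\ge c_0nr^2\{C_1-o(1)-Kc_0\}\gtrsim pb^4.\qquad∎$$

### Proof of Lemma 3

Let $\|\theta\|\le r$ and $\lambda=\lambda_\theta$, and put

$$x_i=W_i^T\theta,\qquad y_i=W_i^T\lambda,\qquad z_i=U_i^T\lambda=(\epsilon_i-x_i)y_i,\qquad v_i=(1+z_i)^{-1}\in(0,2].$$

By (6) and (9), $\sum_i(x_i^2+y_i^2+z_i^2)\lesssim nr^2=pb^4$.

Stationarity in $\lambda$ gives $\nabla\ell(\theta)=\partial_\theta F=-\sum_iv_iy_iW_i$ and $S(\theta)=\sum_i(1-v_i)U_i$. Substituting $1-v_i=v_iz_i=z_i-v_iz_i^2$ yields the exact identities

$$\begin{aligned}
\nabla\ell(\theta)&=-\sum_iW_iW_i^T\lambda+\sum_iv_iy_iz_iW_i,\\
S(\theta)&=\sum_i\epsilon_i^2W_iW_i^T\lambda-\sum_i\{x_iy_i(\epsilon_iW_i+U_i)+v_iz_i^2U_i\}.
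\end{aligned}$$

The entries of $W_i$, $\epsilon_iW_i$ and $U_i$ are at most $2b$ in absolute value. So the last sum in each line has $\|\cdot\|_\infty$-norm $\lesssim pb^5$.

Multiply the first line by $\sigma^2$ and add the second. The leading terms combine into $\sum_i(\epsilon_i^2-\sigma^2)W_iW_i^T\lambda$. By Lemma 1(c), this vector has $\|\cdot\|_\infty$-norm $\lesssim br\sqrt{np}=pb^3$. Thus $\|\sigma^2\nabla\ell(\theta)+S(\theta)\|_\infty\lesssim pb^5=o(\sqrt n)$, and (7) gives

$$\|\sigma^2\nabla\ell(\theta)-nV\theta\|_\infty\lesssim\sqrt{n\log p}.$$

The segment $(\theta_A,t\theta_N)$, $0\le t\le1$, stays in the ball of radius $r$. Since $V$ is block diagonal,

$$\ell(\theta)-\ell(\theta_A,0)=\int_0^1\theta_N^T\nabla_N\ell(\theta_A,t\theta_N)\,dt\ge\frac{n}{2\sigma^2}\theta_N^TV_{NN}\theta_N-K_1\sqrt{n\log p}\sum_{j>d}|\theta_j|.$$

As $\theta_N=\beta_N$, this proves (4) with $c_1=C_1/(2\sigma^2)$. ∎

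### Proof of Theorem 1

Work on the intersection of the events in Lemma 1 and (E5), with $n$ large. Let $B=\{\beta:\|\theta\|\le r\}$. Then

$$|\beta_j|>r>a\tau_n\qquad\text{for all }\beta\in B\text{ and }j\le d. \tag{10}$$

Indeed, if $|\beta_j|\le r$, setting $\beta_j$ to zero would move $\theta$ by at most $r$. By Lemma 2, the resulting underfitted point would have $\ell_c\lesssim pb^4=o(n)$, contradicting (E5).

Let $\beta^*$ minimize $\ell_c$ over the compact set $\{\beta\in B:\beta_N=0\}$. Then $\alpha(\beta^*)=\alpha_0$ and $\ell_c(\beta^*)\le\ell(0)\lesssim p\log p$. Lemma 3 gives

$$\ell_c(\beta)-\ell_c(\beta^*)\ge\sum_{j\in\alpha(\beta)\setminus\alpha_0}q(|\beta_j|)\qquad(\beta\in B). \tag{11}$$

*The true model lies on the path.* Take $\tau=\tau_n$. By (2) and (10),

$$\ell_p(\beta^*)=\ell_c(\beta^*)+d(a+1)b^2/2\lesssim pb^2.$$

Lemma 2 therefore gives $\ell_p(\beta)>\ell_p(\beta^*)$ outside $B$. On $B$, the penalty on the first $d$ coordinates is constant by (10). So (11) gives

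$$\ell_p(\beta)-\ell_p(\beta^*)\ge\sum_{j\in\alpha(\beta)\setminus\alpha_0}\{q(|\beta_j|)+np_{\tau_n}(|\beta_j|)\},$$

and every summand is positive by (5). Thus $\beta^*$ is a global minimizer of $\ell_p$. Every global minimizer lies in $B$, has support $\alpha_0$, and hence has the same value of $\ell_c$. It follows that $\mathrm{GIC}(\hat\beta_{\tau_n})=\mathrm{GIC}(\beta^*)$.

*Underfitted models.* If $\alpha(\beta)\not\supseteq\alpha_0$, then (E5) gives $\mathrm{GIC}(\beta)\ge2C_-n$. This exceeds $\mathrm{GIC}(\beta^*)$, which is $\lesssim p\log p+C_np=o(n)$.

*Models containing the true one.* Suppose $\alpha(\beta)\supseteq\alpha_0$. If $\beta\notin B$, then Lemma 2 gives $\ell_c(\beta)>\ell_c(\beta^*)$, so $\mathrm{GIC}(\beta)>\mathrm{GIC}(\beta^*)$. If $\beta\in B$, then (11) gives

$$\mathrm{GIC}(\beta)-\mathrm{GIC}(\beta^*)\ge\sum_{j\in\alpha(\beta)\setminus\alpha_0}\{2q(|\beta_j|)+C_n\},$$

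and again every summand is positive by (5).

Consequently $\hat\beta_{\tau_n}$ minimizes GIC over all of $\mathbb R^p$, and every $\beta$ with $\alpha(\beta)\ne\alpha_0$ has strictly larger GIC. Hence $\hat\tau$ exists, and every choice of it satisfies $\alpha(\hat\beta_{\hat\tau})=\alpha_0$. ∎
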